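# Minimum tracking motion with two axes: Bresenham schedules for nested convex acceptance regions, and PSPACE-completeness for step functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Solar dishes follow the Sun with two motors, and every start of a motor wears the structure. With one axis, the fewest movements that keep production within a given range can be found in linear time. We study two axes, assuming constant weather and constant angular velocity of the Sun. Suppose that the admissible pointing errors form a convex body with nested horizontal sections, as they do for a round receiver. For any positive costs of the two motors, we prove that a single schedule of a very rigid form is optimal, up to an additive constant, for all horizons. The motors take turns as in Bresenham's drawing of a straight line, and one threshold decides which of them moves. The slope may have to be irrational, in which case no periodic schedule is optimal. If the admissible errors instead form a union of rectangles given in binary, minimizing the movements is PSPACE-complete and maximizing the collected energy is PSPACE-hard.

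## 1. Introduction

A Concentrated Solar Power (CSP) plant produces energy only while its mirrors are accurately aimed. The mirrors are turned in discrete movements, each of which loads the drives and joints. Díaz-Báñez, Higes-López, Pérez-Cutiño and Valverde (2024) made the number of movements an optimization criterion. Their Minimum Tracking Motion (MTM) and Maximal Energy Collection (MEC) problems concern parabolic troughs, which turn about one axis. The MTM-Problem has a simple solution: find the longest admissible interval of pointing errors and sweep it repeatedly. They suggested adapting their methods to other CSP systems.

Point-focus systems have two motors. The direct adaptation sweeps the longest admissible segment and then resets both motors together. This can be wasteful: for a round receiver, staggering the motors can save 29% of the movements (Section 6). Staggered motors, however, compete for the same tolerance, since a long movement of one axis is possible only while the error on the other is small. A schedule with $m$ movements must choose among $2^m$ orders, together with the times and amplitudes. This paper identifies an optimal order for a broad class of collectors, and shows that the choice is intractable in general.

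### 1.1. Contributions

All results assume constant weather and constant angular velocity of the Sun.

- For convex acceptance regions with nested sections, a Bresenham schedule with a threshold rule is optimal up to an additive constant (Theorem 1). The comparison includes schedules with backward or simultaneous movements.
- This follows from a general result (Theorem 4). If the right steps of a walk on an interval are limited by any concave map, and its left steps by any convex map, then a Bresenham walk maximizes the distance travelled per unit cost.
- For a triangular region, every irrational slope is needed for some choice of costs (Proposition 10).
- For step functions encoded in binary, the dual-axis MTM-Problem is PSPACE-complete and the dual-axis MEC-Problem is PSPACE-hard (Theorem 11).

### 1.2. Overview

Section 2 reviews earlier work and Section 3 defines the problems. Section 4 states the main theorem and reduces it to the theorem on walks, which is proved in Section 5. Section 6 gives two examples, Section 7 proves the hardness result, and Section 8 lists open questions.

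## 2. Related work

Díaz-Báñez, Higes-López, Pérez-Cutiño and Todtenhaupt (2025) extended the MTM- and MEC-Problems to changing weather, still with one axis. We know of no structural or hardness result for two axes. Related staggering questions arise when products share a warehouse (Hartley and Thomas, 1982; Anily, 1991).

Bresenham words are also called mechanical words, or Sturmian words when the slope is irrational. They are optimal for convex pair interactions (Hubbard, 1978) and for multimodular costs (Hajek, 1985). In ergodic optimization, they maximize trigonometric functions of degree one (Bousch, 2000) and concave functions (Jenkinson, 2007) under the doubling map.

The closest results to Theorem 4 concern switching between two Möbius maps. Jenkinson and Pollicott (2018) treat certain concave-convex pairs arising from positive matrices. Dance and Silander (2019) treat the variance of a Kalman filter. Here the maps have no prescribed algebraic form, may expand in some places and contract in others, and only bound the steps, whose lengths are also chosen.

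We borrow the comparison of threshold rules from index theory (Dance and Silander, 2019; Niño-Mora, 2020), and the use of potentials and circle maps from ergodic optimization. The new ingredients are the exchange argument of Lemma 7 and the local monotonicity of Proposition 8. Our hardness proof starts from the theorem of Fearnley and Jurdziński (2015). As is customary for two-clock timed automata, it stores a counter in the difference of two clocks.

## 3. Problem formulation

We rescale both angles so that the Sun is at $(t,t)$ at time $t$. A *schedule* is a pair of step functions $x_1(t),x_2(t)$ giving the position of the collector. Its *pointing error* is
$$\theta(t)=(t-x_1(t),\ t-x_2(t)).$$
A jump of $x_i$ is a *movement* of axis $i$ and costs $c_i>0$. Movements may have any direction and amplitude, including zero, and may be simultaneous.

Let $f(\theta)$ be the production. The *acceptance region* $P=\{\theta: u_1\le f(\theta)\le u_2\}$ is assumed compact. A schedule is *feasible* if its error stays in $P$.

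**Problem 1** (2-MTM-Problem). *Given $P$, the costs, an initial error and a horizon $H$, find a feasible schedule on $[0,H]$ of minimum cost.*

**Problem 2** (2-MEC-Problem). *Given $f$, an initial error, $H$ and $m$, find a schedule with at most $m$ movements that maximizes $\int_0^H f(\theta(t))\,dt$.*

**Definition 1.** *The region $P$ is* nested *if, of any two sections $\{\theta_1:(\theta_1,y)\in P\}$, one contains the other.*

Equivalently, for all $\theta,\theta'\in P$, at least one of the *corners* $(\theta_1,\theta_2')$ and $(\theta_1',\theta_2)$ lies in $P$. The condition is therefore symmetric in the two axes. It holds for every convex region with a mirror line parallel to an axis. It also holds for $\{f_1(\theta_1)f_2(\theta_2)\ge u_1\}$, which is convex when the profiles $f_1,f_2$ are log-concave, however skewed.

**Definition 2.** *The* Bresenham word *of slope $\rho\in[0,1]$ has letter L in position $t\ge1$ if $\lfloor t\rho\rfloor>\lfloor (t-1)\rho\rfloor$, and letter R otherwise. A word is* balanced *if the numbers of L's in any two factors of equal length differ by at most one.*

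An infinite balanced word has a frequency $\rho$ of L's, and contains every prefix of the Bresenham word of slope $\rho$ (Lothaire, 2002, Chapter 2). The letter R will stand for axis 1 and L for axis 2.

## 4. Minimum Tracking Motion

**Theorem 1.** *Let $P$ be compact, convex and nested, with nonempty interior, and let $c_1,c_2>0$. There are constants $\rho,s,C$ and a feasible schedule on $[0,\infty)$, without backward movements, such that:*

1. *the order of the movements is the Bresenham word of slope $\rho$;*
2. *axis 1 moves only when $\theta_2-\theta_1\le s$, and axis 2 only when $\theta_2-\theta_1\ge s$;*
3. *for every $H$, its cost on $[0,H]$ exceeds that of any feasible schedule on $[0,H]$ by at most $C$.*

A prescribed initial error adds at most $c_1+c_2$ to the cost.

The quantity $z=\theta_2-\theta_1$ is constant between movements. A forward movement of axis 1 increases it, and one of axis 2 decreases it. Normalize its range on $P$ to $[0,1]$.

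Let $B(x)$ be the largest value of $z$ on a horizontal chord of $P$ that meets the line $z=x$. Let $A(x)$ be the smallest value of $z$ on a vertical chord that meets this line. Since $P$ is a convex body,

$$A,B:[0,1]\to[0,1]\text{ are continuous},\quad A\text{ is convex},\quad B\text{ is concave},\quad A(x)<x<B(x)\text{ on }(0,1).\tag{1}$$

We often write $Ax$ and $Bx$. A *walk* is a sequence of *R-steps* $x\to y\in[x,Bx]$, of cost $c_1$, and *L-steps* $x\to y\in[Ax,x]$, of cost $c_2$. Its *length* is the total distance travelled.

**Lemma 2.** *A feasible schedule whose error has period $H$ yields a closed walk of length $2H$ that costs no more than one period.*

*Proof.* Nested sections have a common point, so after a translation all nonempty horizontal and vertical sections contain $0$. Moving one coordinate of a point of $P$ towards $0$ then keeps it in $P$.

Suppose $x_i$ drops from $x$ to $x'$ at time $t$. On the two adjacent intervals of constancy, replace both values by the median of $x,x',t$, and do the same in every period. This removes a movement, and at each instant it moves $\theta_i$ towards $0$. Repeating, we remove all backward movements.

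Now split each simultaneous movement at a corner lying in $P$. The values of $z$ form a closed walk, and each axis advances by $H$ per period. $\square$

**Lemma 3.** *Every infinite walk is realized by a feasible schedule whose $j$-th movement occurs at time $\ell_j/2+O(1)$, where $\ell_j$ is the length of the first $j$ steps.*

*Proof.* The walk determines collector positions $X_0\le X_1\le\cdots$, ordered coordinatewise. Let $I_j=\{t:(t,t)-X_j\in P\}$. By the definition of $A$ and $B$, consecutive intervals $I_j$ meet.

We claim that $\min I_j\le\max I_k$ for $j<k$. Otherwise, let $\theta$ be the error of $X_j$ at time $\min I_j$, and $\theta'$ the error of $X_k$ at time $\max I_k$. Then $\theta>\theta'$ in both coordinates. These points and one of their corners span a right triangle in $P$, and one of its acute angles is at least $45^\circ$. So the triangle contains $\theta-(\varepsilon,\varepsilon)$ or $\theta'+(\varepsilon,\varepsilon)$ for small $\varepsilon>0$, a contradiction.

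The nondecreasing times $\max_{i\le j}\min I_i$ therefore lie in $I_{j-1}\cap I_j$, and we move at these times. The estimate holds because $P$ is bounded. $\square$

**Theorem 4.** *Let $A,B$ satisfy (1), and let $c_1,c_2>0$. There are $\lambda>0$ and $C$ such that:*

(a) *every closed walk satisfies* length $\le\lambda\cdot$cost;

(b) *some infinite walk has a Bresenham word, starts every R-step weakly to the left of the start of every L-step, and satisfies* length $\ge\lambda\cdot$cost $-\,C$ *on each finite segment.*

*Proof of Theorem 1.* Two extra movements make any feasible schedule on $[0,H]$ periodic. By Lemma 2 and (a), its cost is at least $2H/\lambda-c_1-c_2$. By Lemma 3, the walk in (b) gives a schedule whose cost on $[0,H]$ is at most $2H/\lambda+O(1)$. $\square$

## 5. Optimal walks

This section proves Theorem 4. We attach a value function, called a potential, to the rule "step right below $s$ and left above $s$". We then show that the threshold can be raised while the slopes of the potential only decrease. Together with an exchange argument, this implies that no deviation from the rule pays.

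### 5.1. Regular pairs

A pair $(A,B)$ is *regular* if both maps are $C^2$, fix $0$ and $1$, have positive derivative, and satisfy $B''<0<A''$. The longest steps from $x$ have lengths
$$\alpha(x)=Bx-x,\qquad \beta(x)=x-Ax.$$
These functions are strictly concave. Let $s_R$ and $s_L$ be their respective maximizers.

The chord slopes of $\alpha$ on $[Ax,x]$ and of $\beta$ on $[x,Bx]$ decrease strictly from positive to negative values. Hence there are $x_R>s_R$ and $x_L<s_L$ such that, on $(0,1)$,
$$\operatorname{sign}\big(\alpha(Ax)-\alpha(x)\big)=\operatorname{sign}(x-x_R),\qquad \operatorname{sign}\big(\beta(x)-\beta(Bx)\big)=\operatorname{sign}(x-x_L).\tag{2}$$
A regular pair is *oriented* if $x_R<x_L$.

We use two symmetries. The *mirror* replaces $x$ by $1-x$ and exchanges R and L. It preserves orientation. The *reversal* replaces $x$ by $1-x$ and runs walks backwards. It preserves the type of each step, and gives the regular pair $1-A^{-1}(1-x)$, $1-B^{-1}(1-x)$.

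**Lemma 5.** *If $x_R\ne x_L$, then the pair or its reversal is oriented.*

*Proof.* For $0<b<1$ there is a unique $x\in(b,1)$, continuous in $b$, with $\alpha(x-b)=\alpha(x)$. The number $\beta(x)-b$ is positive for small $b$ and negative for $b$ near $1$. It vanishes only when $x=x_R$ and $b=b_1:=\beta(x_R)$. So it has the sign of $b_1-b$.

The longest R-steps from $x-b$ and from $x$ have equal length. Reversal turns them into the corresponding two steps of the reversed pair, with the same $b$, and exchanges their starts with their ends. Hence $\beta(Bx)-b$ has the sign of $b_2-b$, where $b_2$ is the value of $b_1$ for the reversed pair.

Taking $b=b_1$ and using (2), we see that $x_L-x_R$ has the sign of $b_2-b_1$. Reversal changes this sign. $\square$

### 5.2. Properties

Fix an oriented pair and $Z=[\eta,1-\eta]$, where $0<\eta<\min(As_R,\,1-Bs_L)$. For a Lipschitz function $v$ on $Z$, put
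$$\mathcal Rv(x)=\max_{y\in Z,\ y\le Bx}\big(v(y)+y-x\big),\qquad \mathcal Lv(x)=\max_{y\in Z,\ y\ge Ax}\big(v(y)+x-y\big).$$
The function $\mathcal Rv+\mathrm{id}$ is nondecreasing, and $\mathcal Lv-\mathrm{id}$ is nonincreasing.

We call the maximizers *targets*, and write $r(x)$ and $l(x)$ for the largest ones. Limits of targets are targets, and $r,l$ are nondecreasing and right-continuous. We use $r$ only for $x<s_L$ and $l$ only for $x>s_R$. If $r(x)<Bx$, then $r$ is constant on a right neighbourhood of $x$. The same holds for $l$ if $l(x)>Ax$. Consequently, almost everywhere,
$$0\le1+(\mathcal Rv)'(x)=\begin{cases}B'(x)\,(1+v'(Bx))& \text{if } r(x)=Bx,\\0&\text{otherwise,}\end{cases}\tag{3}$$
$$0\le1-(\mathcal Lv)'(x)=\begin{cases}A'(x)\,(1-v'(Ax))& \text{if } l(x)=Ax,\\0&\text{otherwise.}\end{cases}\tag{4}$$

Write $v\preceq w$ if $w-v$ is nondecreasing. Both operators preserve this order. Indeed, let $x<x'$, and let $y$ and $y'$ be targets for $\mathcal Rw(x)$ and $\mathcal Rv(x')$. Using $\min(y,y')$ in $\mathcal Rv(x)$ and $\max(y,y')$ in $\mathcal Rw(x')$ gives
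$$\mathcal Rv(x)+\mathcal Rw(x')\ge\mathcal Rw(x)+\mathcal Rv(x').$$
The mirror gives the statement for $\mathcal L$.

For $s\in[s_R,s_L]$, define the order-preserving operator
$$\Phi_sv(x)=\mathcal Rv(\min(x,s))+\mathcal Lv(\max(x,s))-\mathcal Rv(\eta)-\mathcal Lv(s).$$
Let $\bar v$ have slope $2(\max B')^{\nu(x)}-1$, where $\nu(x)$ is the least $\nu\ge0$ with $B^{\nu}(x)>s_L$. By (3) and (4), $\Phi_s\bar v\preceq\bar v$. The mirror construction gives $\underline v\preceq\bar v$ with $\underline v\preceq\Phi_s\underline v$. Thus every $\Phi_s$ preserves the compact convex set
$$\mathcal K=\{v:\ v(\eta)=0,\ \underline v\preceq v\preceq\bar v\}\subset C(Z),$$
and $\Phi_sv$ is continuous in $(s,v)$.

**Definition 3.** *An $s$-potential is a fixed point of $\Phi_s$ in $\mathcal K$.*

For an $s$-potential $v$ there are constants $k_1,k_2\ge0$ with
$$\mathcal Rv=v+k_1\ \text{ on }[\eta,s],\qquad \mathcal Lv=v+k_2\ \text{ on }[s,1-\eta].\tag{5}$$
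In particular, $v'\ge-1$ to the left of $s$ and $v'\le1$ to the right.

A *turn* $(a,b)$ from $x$ consists of an R-step of length $a$ and an L-step of length $b$. The feasibility conditions for the two orders are
$$\text{RL: }\ a\le\alpha(x),\ b\le\beta(x+a);\qquad\qquad \text{LR: }\ b\le\beta(x),\ a\le\alpha(x-b).$$
In either order the turn has *value* $a+b+v(x+a-b)$. To *flip* a turn is to change its order.

By (5), the largest value of a turn from $s$ is $v(s)+k_1+k_2$, and it is attained in both orders. An optimal turn from $s$ cannot be *strictly feasible* in either order, that is, satisfy both inequalities strictly. Otherwise $(a+\varepsilon,b+\varepsilon)$ would be better.

**Lemma 6.** (a) *Every RL-turn from a point $x\ge s_L$ can be flipped. The flip is strictly feasible if $a,b>0$.*

(b) *For an $s$-potential, $k_1=0$ if and only if $s=s_L$, and $k_2=0$ if and only if $s=s_R$.*

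*Proof.* (a) We have $b\le\beta(x+a)\le\beta(x)$. Since $x>x_R$, (2) and concavity give $a\le\alpha(x)\le\alpha(x-b)$. The last inequality in each chain is strict if $a,b>0$.

(b) Let $k_1=0$ and $u=v+\mathrm{id}$. By (5), $u$ is constant on $[\eta,s]$ and at most $u(s)$ on $[s,Bs]$. For $x\ge s$ we have $u(x)+k_2\ge u(Ax)+2\beta(x)$, with equality at $s$. If $s<s_L$, this gives $u(x)>u(s)$ just to the right of $s$, a contradiction. By the mirror, $k_2=0$ implies $s=s_R$.

Conversely, let $s=s_L$, so that $k_2>0$. If also $k_1>0$, an optimal RL-turn from $s$ has $a,b>0$. Its flip is strictly feasible by (a), which is impossible. $\square$

From now on $v$ is an $s$-potential with $s_R<s<s_L$. Since $k_1,k_2>0$, the R-targets of a point $x\le s$ exceed $x$, and the L-targets of a point $x\ge s$ are below $x$. Also, a walk along such targets has runs of bounded length, because each R-step raises $v+\mathrm{id}$ by $k_1$ and each L-step raises $v-\mathrm{id}$ by $k_2$.

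**Lemma 7.** *Let $(a',b')$ be an optimal LR-turn from $s$. Every RL-turn $(a,b)$ from $s$ can be flipped or satisfies $a-b\le a'-b'$.*

*Proof.* Suppose neither holds. We show that $a'<\alpha(s)$ and $\beta(s+a')>\beta(s)\ge b'$. This makes $(a',b')$ strictly feasible in the order RL, which is impossible. Recall that $a'>0$.

If $b>\beta(s)$, then $b>b'$, so $a'<a\le\alpha(s)$. Since $\beta(s+a)\ge b>\beta(s)$, concavity gives $\beta(s+a')>\beta(s)$.

Otherwise $b\le\beta(s)$ and $\alpha(s-b)<a\le\alpha(s)$. By concavity, $\alpha<a$ on $[As,s-b]$. This gives $a'<a$ if $b'\ge b$. If $b'<b$, the same follows from $a-b>a'-b'$. Moreover $\alpha(As)<\alpha(s)$, so $s<x_R<x_L$ and $\beta(Bs)>\beta(s)$ by (2). Concavity again gives $\beta(s+a')>\beta(s)$. $\square$

Apply the lemma to the two turns along largest targets. If the RL-turn can be flipped, its flip is an optimal LR-turn and so ends at or below $r(l(s))$. In both cases
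$$l(r(s))\le r(l(s)).\tag{6}$$

Put $T(x)=r(x)$ for $x<s$ and $T(x)=l(x)$ for $x\ge s$. Let $D=[l(s),d]$, where $d\ge r(s)$ and $l(d)\le r(l(s))$. By (6), $d=r(s)$ is allowed. Then $T(D)\subset D$, and the map
$$\tilde T(i,x)=\big(i+\mathbf 1_{x\ge s},\,Tx\big)$$
is nondecreasing on $\mathbb Z\times D$ in the lexicographic order. If $N_t(x)$ counts the L's among the first $t$ steps of the orbit of $x$, it follows that
$$N_t(x)\le N_t(y)\le N_t(x)+1\qquad\text{for }x\le y\text{ in }D.\tag{7}$$
So all orbits in $D$ have balanced words, with a common frequency $\rho\in(0,1)$.

### 5.3. Moving the threshold

**Proposition 8.** *The function $\mathcal Lv-\mathcal Rv$ is nondecreasing on $[s,s+\varepsilon]$ for some $\varepsilon>0$.*

*Proof.* Suppose not. Since $(\mathcal Lv)'=v'$ to the right of $s$,
$$(\mathcal Rv)'>v'\ \text{ on a set of positive measure in every right neighbourhood of }s.\tag{8}$$
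The plan is to show that (8) forces $v$ to be concave on an interval where it cannot be.

**Step 1: the first steps from $s$.** Put $p=As$ and $q=Bs$. Near $s$ we have $A',B'<1$, so (3) and (4) put $(\mathcal Rv)'$ and $(\mathcal Lv)'$ in $[-1,1]$. By (8), neither $\mathcal Rv+\mathrm{id}$ nor $\mathcal Lv-\mathrm{id}$ is constant on a right neighbourhood of $s$. Hence $r(s)=q$ and $l(s)=p$, and by (6)
$$Aq\le l(q)\le r(p)\le Bp.$$
If $l(q)=r(p)$, the two optimal turns have the same end and value, so both are $(\alpha(s),\beta(s))$. Thus $Aq=Bp$ would give $s=x_R=x_L$. Therefore
$$Aq<Bp.\tag{9}$$

We claim that $l(B(s+\varepsilon))\le r(p)$ for small $\varepsilon>0$. This is clear if $l(q)<r(p)$ or $l(q)>Aq$. In the remaining case $\beta(q)=\beta(s)$ and $\alpha(p)>\alpha(s)$. Then, for $y$ slightly above $q$, the pair $(y-s,\,y-l(y))$ is a feasible LR-turn from $s$. Its value is $y-s+v(y)+k_2$, so $v(y)+y\le v(s)+s+k_1$. This makes $\mathcal Rv+\mathrm{id}$ constant just to the right of $s$, which was excluded.

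Fix such an $\varepsilon$ with $s+\varepsilon<\min(q,s_L)$, and take $D=[p,B(s+\varepsilon)]$.

**Step 2: concavity.** We use two facts.

(C1) *If every point of an interval $I$ has an R-target in an interval on which $v$ is concave, then $\mathcal Rv$ is concave on $I$. The same holds for $\mathcal L$.*

This holds because convex combinations of feasible steps are feasible.

(C2) *Let $I_0,I_1,\ldots\subset D$ be intervals, each lying weakly on one side of $s$. If every point of $I_t$ has a target of the corresponding type in $I_{t+1}$, then $v$ is concave on $I_0$.*

To see this, follow targets $x_t,y_t\in I_t$ from two points of $I_0$, and put
$$d_t=\tfrac12\big(v(x_t)+v(y_t)\big)-v\big(\tfrac12(x_t+y_t)\big).$$
The midpoints form a walk with the same word, so $d_{t+1}\ge d_t$ by (5). If $d_0>0$, then $|x_t-y_t|$ is bounded away from $0$. Since $B''<0<A''$, every midpoint step then has slack bounded away from $0$. At each factor RL we can raise the middle point by a fixed $\delta>0$, which gives $d_{t+2}\ge d_t+2\delta$. This happens infinitely often, contradicting the boundedness of $v$.

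Given $s_1\in[s,s+\varepsilon]$, we build a tree of intervals called *pieces*. The root, of depth 1, is $[p,r(s_1-)]$. A piece $[a,b]$ has the following children, of which single points are discarded:

- $[r(a),r(b-)]$, if $b\le s$;
- $[l(a),l(b-)]$, if $a\ge s$;
- $[r(a),r(s_1-)]$ and $[p,l(b-)]$, if $a<s<b$. In this case the piece *splits*.

All pieces lie in the root.

Call $s_1$ *admissible* if concavity of $v$ on the children of a piece always implies concavity on the piece. By (C1), this can fail only through a convex corner at $s$. So $s_1=s$ is admissible if $v$ is concave near $s$. Every $s_1>s$ is admissible: for a splitting piece, (C1) makes $\mathcal Rv$ concave on $[a,s_1]$ and $v$ concave on $[s,b]$, and (8) gives
$$v'(s-)\ge(\mathcal Rv)'(s+)\ge v'(s+).$$

*Claim A. The function $v$ is not concave on the root.*

The root contains $s$ in its interior. If $v$ were concave there, (3) would give
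$$0\le1+v'(s-)\le B'(s)\big(1+v'(s-)\big),$$
so $v'(s-)=-1$. But (4) gives $1-v'(s+)\le2A'(s)<2$. Hence $v'(s+)>v'(s-)$, a contradiction.

Next define intervals $J_t=[e_t,T^t(s)]$ for $t\ge2$. Put $e_2=l(r(s_1-)-)$, and put $e_{t+1}=T(e_t-)$ as long as $s\notin J_t$. Note that $e_t>p$.

*Claim B. If $s_1$ is admissible, no $J_t$ contains $s$.*

We check by induction that every piece of depth at least $t$ lies weakly on one side of $J_t$. Children obtained by $l$ lie to the left of $J_2$, and those obtained by $r$ lie to its right.

Suppose $J_t$ is below $s$. Then $J_{t+1}$ lies weakly above $r(p)$, hence above all children obtained by $l$. Children obtained by $r$ keep the side of their parent, by monotonicity. If $J_t$ is above $s$, then $J_{t+1}$ lies weakly below $r(p)$, and the roles of $r$ and $l$ are exchanged.

So if $s\in J_t$, no piece of depth at least $t$ splits. By (C1) and (C2), $v$ is concave on the pieces of depth $t$. Admissibility carries this up to the root, contradicting Claim A.

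**Step 3: $\rho$ cannot be rational.** Suppose that $\rho$ has denominator $n$ in lowest terms.

We have $N_{t+1}(s)>i$ exactly when $\tilde T^t(0,s)\ge(i,s)$. Iterating this inequality gives $t\rho\ge i$, and iterating the opposite one gives $t\rho\le i$. Moreover, by monotonicity, $\tilde T^t(0,s)\ge(t\rho,s)$ holds for all positive multiples $t$ of $n$ or for none. Hence either $N_{t+1}(s)=\lfloor t\rho\rfloor+1$ for all $t\ge1$, or $N_{t+1}(s)=\lceil t\rho\rceil$ for all $t\ge1$.

Let $W$ be the word whose letter at $t=0,\ldots,n-1$ is L when $\lfloor t\rho\rfloor>\lfloor(t-1)\rho\rfloor$. Define $U$ in the same way with ceilings. Then $W=\mathrm{LR}w$ and $U=\mathrm{RL}w$ for a common word $w$. They are cyclic shifts of each other, since $\lceil t\rho\rceil=\lfloor t\rho-1/n\rfloor+1$. The orbit of $s$ has word $W^\infty$ or $WU^\infty$.

For $u\in[s,s+\varepsilon]$, let $\Gamma_u$ be the walk $u,\ r(u),\ Tr(u),\ T^2r(u),\ldots$. If $u>s$, its position at time $t\ge2$ lies in the interval $J_t$ defined with $s_1=u$. By Claim B, from time 2 on it avoids $s$ and has the same letters as the orbit of $s$. By right-continuity, $\Gamma_s$ has these letters too. Claim B also gives $T^n(s)\ne s$.

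Let $X\in\{U,W\}$, and let $g$ be a continuous concave function on a closed interval. Consider the walks $z_0,\ldots,z_n$ in $Z$ with word $X$ that end in the domain of $g$. For $0<t<n$, require $z_t\le s$ before an R-step and $z_t\ge s$ before an L-step. The *score* of such a walk is its length, minus $k_1$ per R-step and $k_2$ per L-step, plus $g(z_n)$. Let $Xg(x)$ be the best score from $x$. This is a concave maximization over a convex set, so $Xg$ is concave. We need two more facts.

(C3) *Suppose such a walk from $x$ follows targets, and $g=v$ near its end, within the domain of $g$. Then $Xg(x)$ equals $\mathcal Rv(x)-k_1$ if $X=U$, and $\mathcal Lv(x)-k_2$ if $X=W$.*

By (5) the walk is a local maximizer, hence a global one.

(C4) *Suppose $g$ is affine and $Xg\le g$ on an interval. Then two walks starting there, each with score $g(z_0)$, cannot differ at both times 0 and 1.*

Otherwise their average has slack in its first two steps. Moving $z_1$ to lengthen both steps gives a score above $g(z_0)$.

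*Case 1: the word of $s$ is $W^\infty$.* Then $T^n(s)>s$, and $v$ is concave on $[s,T^n(s)]$ by (C2). Let $g$ equal $v$ there, and extend it affinely to the left with slope $v'(s+)$.

By (C3), $Ug=\mathcal Rv-k_1$ on $(s,s+\varepsilon]$. The equality extends to $s$, because $Ug$ is concave and the first $n$ steps of $\Gamma_s$ score $g(s)$. By (8), $(Ug)'(s+)\ge v'(s+)$. Hence $Ug\le g$ to the left of $s$.

Some point $a_0$ of the orbit of $s$ has word $U^\infty$. The points $a_i=T^{in}(a_0)<s$ form a monotone sequence, with limit $a\le s$. The corresponding walks converge to a closed walk along targets, whose score is $g(a)$. If $a<s$, this walk differs from $\Gamma_s$ at times 0 and 1, since $Ba<q$. So $a=s$ by (C4).

From $Ug\le g$ we get $v(a_i)-v(a_{i+1})\le g(a_i)-g(a_{i+1})$. Summing gives $v(a_i)\le g(a_i)$. By (C2), $v$ is concave on $[a_0,s]$, and it follows that $v'(s-)\ge v'(s+)$. Thus $v$ is concave near $s$, and $s_1=s$ is admissible.

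For this choice of $s_1$, induction gives $e_t\le\lim_iT^t(a_i)$ for $2\le t\le n$. Hence $e_n\le s<T^n(s)$, contradicting Claim B.

*Case 2: the word of $s$ is $WU^\infty$.* Then $\Gamma_s$ has word $U^\infty$. Its positions $y_1,y_2$ at times $n,2n$ satisfy $y_2\le y_1\le T^n(s)<s$. By (C2), $v$ is concave on $[y_2,s]$. The orbit of $y_1$ and the walk $\Gamma_{s+\varepsilon}$ both follow $U$ into $[y_2,s]$. So $n$ applications of (C1) show that $\mathcal Rv$ is concave on $[y_1,s+\varepsilon]$.

Let $g$ equal $v$ on $[y_2,s]$, and extend it affinely to the right with slope $v'(s-)$. By right-continuity and (C3), $Wg=v$ on a right neighbourhood of $s$, including $s$. By (8),
$$(Wg)'(s+)\le(\mathcal Rv)'(s+)\le v'(s-).$$
Hence $Wg\le g$ to the right of $s$.

Some point $b_0$ of the orbit of $s$ has word $W^\infty$. The points $b_i=T^{in}(b_0)\ge s$ converge to the start $b$ of a closed walk with score $g(b)$. If $b>s$, this walk differs from the orbit of $s$ at times 0 and 1, since $Ab>p$. So $b=s$ by (C4). Right-continuity now gives $b_{i+1}=T^n(b_i)\to T^n(s)<s$, a contradiction.

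**Step 4: $\rho$ cannot be irrational.** Suppose it is, and put $h(x)=\limsup_t\,(N_t(x)-t\rho)$ on $D$. By (7), $h$ is finite and nondecreasing, and it varies by at most 1. Also
$$h(Tx)=h(x)+\rho-\mathbf 1_{x\ge s}.$$
Its values along an orbit are dense modulo 1. So $h$ is continuous and, after subtracting a constant, maps $[p,q]$ onto $[0,1]$ with $h(s)=1-\rho$.

Let $F=B$ on $[p,s)$ and $F=A$ on $[s,q]$. Because $r$ and $l$ are largest targets, no value of $T$ on $D$ lies strictly between $T(x)$ and $F(x)$. By density, $h$ is constant between these two points. Hence $h\circ F=h\circ T$.

By (9), $F$ is injective and misses the interval $(Aq,Bp)$. The iterates of this interval are therefore disjoint, and their lengths have a finite sum. So $(F^t)'(y)\to0$ for some $y$.

Define on the circle
$$\varphi(\xi)=\inf\{\log F'(x):h(x)\equiv\xi \bmod 1\},\qquad \chi=\int_0^1\varphi.$$
The function $\varphi$ is bounded, and monotone on $(0,1-\rho)$ and on $(1-\rho,1)$. The Denjoy–Koksma inequality (Herman, 1979, Chapter VI) states that
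$$\Big|\sum_{i<t}\varphi(\xi+i\rho)-t\chi\Big|\le\operatorname{Var}\varphi$$
for all $\xi$ and all continued-fraction denominators $t$ of $\rho$. For these $t$ we get $t\chi\le\log(F^t)'(y)+\operatorname{Var}\varphi\to-\infty$. Therefore $\chi<0$.

For a Lipschitz function $w$, let $\gamma(w,I)$ be the positive part of the essential supremum of $w'(y)-w'(x)$ over $x<y$ in $I$. It vanishes exactly when $w$ is concave on $I$. We claim that
$$\gamma(\mathcal Rv,[a,b])\le\max_{[a,b]}B'\cdot\gamma\big(v,[r(a),r(b-)]\big).\tag{10}$$
Take generic $x<y$ with $(\mathcal Rv)'(y)>(\mathcal Rv)'(x)$. By (3), $r(y)=By$.

- If $r(x)=Bx$, the difference is at most $B'(y)\big(v'(By)-v'(Bx)\big)$, since $B'(x)\ge B'(y)$.
- Otherwise the difference equals $B'(y)\big(v'(By)+1\big)$, and $v'\le-1$ on a subset of $(r(x),Bx)$ of positive measure.

This proves (10). The same argument with (4) proves its analogue for $\mathcal L$, $A$ and $l$.

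Fix $s_1>s$. For a splitting piece, inserting a point supplied by (8) gives
$$\gamma(v,[a,b])\le\gamma(\mathcal Rv,[a,s_1])+\gamma(\mathcal Lv,[s,b]).$$
By Claim A, there is therefore an infinite branch $I_1,I_2,\ldots$ of the tree with
$$0<\gamma(v,I_t)\le\Lambda_t\,\gamma(v,I_{t+1}).$$
Here $\Lambda_t$ is the maximum of $B'$ or of $A'$ on $I_t$, according to its side, if $I_t$ does not split. It is a fixed constant if $I_t$ splits.

Each interval $h(I_{t+1})$ lies in $h(I_t)+\rho$ or in $h(I_t)+\rho-1$. No interval of positive length can stay in $[0,1]$ forever under such translations. So $h(I_t)$ lies within $o(1)$ of $\xi+t\rho \bmod 1$, for some $\xi$. By equidistribution and the piecewise monotonicity of $\varphi$, the splits have density zero and
$$\frac1t\sum_{i\le t}\log\Lambda_i\to\chi<0.$$
Since $v$ is Lipschitz, the numbers $\gamma(v,I_t)$ are bounded. Hence $\gamma(v,I_1)=0$, the final contradiction. $\square$

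### 5.4. The approach

We can now show that a potential bounds every step, including those that break the threshold rule.

**Lemma 9.** *Let $v$ be an $s$-potential with $s_R<s<s_L$. Every R-step $x\to y$ in $Z$ satisfies $|y-x|+v(y)\le v(x)+k_1$. Every L-step in $Z$ satisfies the same inequality with $k_2$.*

*Proof.* We first show that for each $x\in[s,s_L)$ there is an $x$-potential $w\preceq v$. By compactness, there is a largest $s'\in[s,x]$ that has an $s'$-potential $w\preceq v$. If $s'<x$, Proposition 8 gives $s''\in(s',x]$ such that $\mathcal Lw-\mathcal Rw$ is nondecreasing on $[s',s'']$. This means $\Phi_{s''}w\preceq w$. The iterates $\Phi_{s''}^iw$ then decrease in $\mathcal K$ to an $s''$-potential, contradicting the choice of $s'$.

By the mirror it suffices to treat R-steps. Let $E(x)$ be the maximum of $y-x+v(y)-v(x)-k_1$ over the R-steps $x\to y$ in $Z$. Suppose that the maximum of $E$ is positive, and let $x$ be its smallest maximizer. Then $x>s$. The best R-step from $x$, followed by an L-step to a target, is an RL-turn of value $v(x)+k_1+k_2+E(x)$.

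Some LR-turn from $x$ has at least this value. This is clear if the turn can be flipped. Otherwise $x<s_L$ by Lemma 6, and we take an $x$-potential $w\preceq v$. An optimal LR-turn for $w$ has at least the $w$-value of our turn. By Lemma 7 it also ends at least as far to the right. Since $v-w$ is nondecreasing, it has at least the same $v$-value.

Let $b$ be the length of the L-step of this LR-turn. If $b>0$, its value is at most $v(x)+k_1+k_2+E(x-b)$, where $E(x-b)<E(x)$. If $b=0$, its value is at most $v(x)+k_1+E(x)$. Both bounds are too small. $\square$

*Proof of Theorem 4.* **Oriented pairs.** For $(s,v)\in[s_R,s_L]\times\mathcal K$, put $k_1=\mathcal Rv(s)-v(s)$ and $k_2=\mathcal Lv(s)-v(s)$. Let $\pi$ be the nearest-point projection onto $[s_R,s_L]$. By Schauder's theorem, the map
$$(s,v)\mapsto\big(\pi(s+c_2k_1-c_1k_2),\ \Phi_sv\big)$$
has a fixed point. By Lemma 6(b), $s$ is not an endpoint. Hence $k_i=\lambda c_i$ for some $\lambda>0$. Summing Lemma 9 proves (a) for closed walks in $Z$.

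The orbit of $s$ has a balanced word and attains equality in Lemma 9 at every step. It stays in $[l(s),r(s)]$, where (5) and the slope bounds give
$$v(s)-2\le v\le v(s)+\max(k_1,k_2).$$
So $\lambda\le1/\min c_i$, and the inequality in (b) holds with $C=2+\max c_i/\min c_i$.

Along this orbit, R-steps start to the left of L-steps. By (6), L-steps also end weakly to the left of R-steps. Reversal exchanges these two properties. By Lemma 5, every regular pair with $x_R\ne x_L$ therefore satisfies (a) in $Z$, and has arbitrarily long balanced walks with the last two properties in (b).

**General pairs.** Approximate $\min(B(x),jx)$ within $1/j$ by a Bernstein polynomial, and mix it with $x+x(1-x)/2$, giving the latter weight $1/j$. This defines $B_j$, and the mirror defines $A_j$. The pair $(A_j,B_j)$ is regular. If $x_R=x_L$, a small $C^2$ bump added to $A_j$ near $B_j(x_R)$ separates the two points, by (2).

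The pairs converge to $(A,B)$ uniformly on compact subsets of $(0,1)$. Also $B_j\le B+o(1)$ and $A_j\ge A-o(1)$ uniformly on $[0,1]$. Apply the first part with $\eta_j\to0$, and pass to a subsequence with $\lambda_j\to\lambda$.

Given a closed walk for $(A,B)$, apply $z\mapsto(1-\delta)z+\delta/2$ to it. By (1), every step acquires slack, so the result is a walk in $[\eta_j,1-\eta_j]$ for $(A_j,B_j)$ when $j$ is large. Letting $j\to\infty$ and then $\delta\to0$ proves (a). In particular $\lambda>0$.

A diagonal limit of ever longer balanced walks for $(A_j,B_j)$ is an infinite balanced walk for $(A,B)$ with the last two properties in (b). Its word contains every prefix of a Bresenham word, and a second diagonal limit proves (b). $\square$

## 6. Examples

### 6.1. A round receiver

Let $P$ be the unit disc and $c_1=c_2=1$. Moving both motors together requires two movements every $\sqrt2$ units of time. Alternatively, axis 1 takes the error from $(1,0)$ to $(-1,0)$. One unit of time later, axis 2 takes it from $(0,1)$ to $(0,-1)$, and so on. This uses one movement per unit of time, a saving of $1-1/\sqrt2\approx29\%$. It is optimal, because each axis must advance at unit rate and no amplitude exceeds 2.

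### 6.2. A triangular region

**Proposition 10.** *Let $P=\{\theta_1,\theta_2\ge0,\ \theta_1+\theta_2\le1\}$. For every irrational $\rho_0\in(0,1)$ there are costs for which $\rho_0$ is the only possible slope in Theorem 1, and no periodic schedule has minimum cost per unit of time.*

*Proof.* We follow Hubbard's convexity argument. On $[-1,1]$ we have $Bz=(z+1)/2$ and $Az=(z-1)/2$. Put $\sigma_t=1$ for R and $\sigma_t=-1$ for L. A walk satisfies $z_{t+1}=(z_t+\sigma_t)/2-\sigma_te_t$ with $e_t\ge0$.

Solving this recursion shows that the coefficient of $e_t$ in the length is $-1+\sum_{k\ge1}2^{-k}\sigma_t\sigma_{t+k}\le0$. So, for a periodic or Bresenham word, the mean step length is largest when all $e_t$ vanish. It then equals
$$\frac12-\frac12\sum_{k\ge1}2^{-k}\langle\sigma_t\sigma_{t+k}\rangle=\frac34-\frac18\sum_{k\ge1}2^{-k}\big\langle(\sigma_{t+1}+\cdots+\sigma_{t+k})^2\big\rangle,$$
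where brackets denote averages over $t$.

Let $q_k$ be the piecewise linear interpolation of $k^2(1-2\rho)^2$ at the multiples of $1/k$. If L has frequency $\rho$, the $k$-th average on the right is at least $q_k(\rho)$, with equality for the Bresenham word. The function $S=\frac34-\frac18\sum2^{-k}q_k$ is strictly concave and vanishes at $0$ and $1$.

Write a supporting line of $S$ at $\rho_0$ as $c_1(1-\rho)+c_2\rho$. Then $c_1,c_2>0$. With these costs, slope $\rho_0$ achieves length equal to cost in the long run. Every other slope, and every closed walk, achieves a smaller ratio. Lemmas 2 and 3 finish the proof. $\square$

## 7. On the PSPACE-completeness of the 2-MTM-Problem

Optical defects can make the acceptance region nonconvex. For a step function on one axis, the MTM-Problem still takes linear time. With two axes this is no longer so unless P = PSPACE.

**Theorem 11.** *Let $P$ be a union of closed axis-parallel rectangles, and let all data be integers written in binary. Deciding whether there is a feasible schedule on $[0,H]$ with at most $m$ movements, from a given initial error, is PSPACE-complete. The 2-MEC-Problem is PSPACE-hard even when $f$ is the indicator function of such a set.*

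For membership, fix the sequence of movements and rectangles used by a feasible schedule. The remaining conditions bound differences of event times and collector positions by integers. Such a system has an integer solution whenever it has a real one. An integer schedule can be guessed and checked one unit of time after another in polynomial space, and NPSPACE = PSPACE.

The statement about energy follows from the first one, since the indicator of $P$ collects energy $H$ exactly when the schedule is feasible. It remains to prove hardness.

### 7.1. Counter reduction

A *bounded one-counter automaton* is a directed graph on a set $Q$ of states. Each transition $\tau$ adds an integer $e_\tau$ to a counter, which must stay in $[0,M]$. With numbers in binary, deciding whether $(q_f,0)$ is reachable from $(q_0,0)$ is PSPACE-complete (Fearnley and Jurdziński, 2015). The interval guards in their definition can be simulated by additions and subtractions. We may assume that $|e_\tau|\le M$ and that there are no loops.

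Add a transition $\tau_0$ with update $0$ from a new state to $q_0$. Add a transition with update $M+1$ from $q_f$ into a new cycle of length two, whose updates are $0$. Put $M_\tau=M+1$ on this cycle and $M_\tau=M$ elsewhere, and let $K=(M+1)|Q|+2$.

The instance is positive exactly when there is a path $\tau_0,\ldots,\tau_K$ whose counter values $n_i$ before $\tau_i$ satisfy
$$n_0=0,\qquad 0\le n_i\le M_{\tau_i},\qquad n_K=M+1.\tag{11}$$

**The construction.** For each transition $\tau$, create a node $\tau^1$ on axis 1 and a node $\tau^2$ on axis 2. Create one more node $o$ on axis 2. The arcs are $o\to\tau_0^1$, all $\tau^1\to\tau^2$, and $\tau^2\to\sigma^1$ whenever $\sigma$ can follow $\tau$. No two nodes are joined in both directions. Set
$$\delta(\tau^1)=-e_\tau,\quad \delta(\tau^2)=e_\tau,\quad \kappa(\tau^1)=2M_\tau,\quad \kappa(\tau^2)=-e_\tau,\quad \delta(o)=\kappa(o)=0.$$
These numbers are at most $\Delta=2M+2$ in absolute value. Put
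$$m=2K,\qquad \ell=20(m+1)\Delta,\qquad H=(m+1)\ell+M+1.$$

Give each node $u$ a closed band of length $2\ell+\delta(u)$ on its axis, with different bands disjoint. Measured from the start of the band, its *head* is $[0,\ell+\kappa(u)]$ and its *tail* is $[\ell/2,\,2\ell+\delta(u)]$.

For each arc $u\to u'$, put into $P$ the rectangle spanned by the tail of $u$ and the head of $u'$. These rectangles are disjoint. The initial error has coordinate $\ell$ in the band of $o$ and coordinate $0$ in the band of $\tau_0^1$.

**From a schedule to a path.** Consider a feasible schedule with at most $m$ movements. Each resting period stays in one rectangle and lasts at most $\ell+\Delta$. So there are exactly $m+1$ periods, the movements are made one at a time, and the durations $d_0,\ldots,d_m$ all exceed $0.9\ell$.

After a period in the rectangle of $u\to u'$, the coordinate in the band of $u$ is at least $1.4\ell$. It cannot last another period, so its axis is the one that moves. The other coordinate exceeds $1.8\ell$ by the end of the next period, so that period uses the tail of $u'$. The schedule thus follows a path $o,u_0,\ldots,u_m$ with $u_{2i}=\tau_i^1$, and
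$$d_0\le\ell,\qquad d_t\le\ell+\kappa(u_t),\qquad d_t+d_{t+1}\le2\ell+\delta(u_t).$$
The values $\delta(u_t)$ cancel in pairs. Hence
$$2H=d_0+d_m+\sum_{t<m}(d_t+d_{t+1})\le\ell+(\ell+2M+2)+2m\ell=2H.$$
All the inequalities used in this sum are therefore equalities. They give
$$d_{2i}=\ell+2n_i,\qquad d_{2i+1}=\ell-2n_i-e_{\tau_i},\qquad n_K=M+1.\tag{12}$$
The bounds $d_t\le\ell+\kappa(u_t)$ now say that $0\le n_i\le M_{\tau_i}$, so (11) holds.

**From a path to a schedule.** Given a path satisfying (11), use the durations (12), and let each movement reset its axis to the start of the next band. This schedule is feasible and lasts exactly $H$. The construction takes polynomial time, which proves Theorem 11. $\square$

## 8. Conclusions

With a second axis, the order of the movements becomes the central difficulty of minimum tracking motion. Under constant weather and constant solar velocity, we have shown that a nested convex acceptance region always admits an optimal order described by one slope and one threshold. For unions of rectangles given in binary, the problem is PSPACE-complete.

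Three questions remain open. First, Theorem 1 is an existence result, and we do not know whether the optimal cost per unit of time can be computed in time polynomial in the number of digits required. Second, for convex regions that are not nested, such as tilted ellipses, simultaneous movements can be essential and the reduction of Section 4 does not apply. Third, we do not know whether Bresenham schedules are also optimal for the 2-MEC-Problem with a log-concave production function.
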